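\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Criterion for Adaptive Gain on Two-Way Wiretap Channels with One-Sided Strong Secrecy\\ and a Superior Return Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Chen gave an adaptive inner bound for the discrete memoryless two-way wiretap channel under strong one-sided secrecy. They proved that it exceeds the non-adaptive capacity region on a two-parameter binary family with noiseless cross-links. We extend this separation to noisy channels with arbitrary finite alphabets. Suppose that User~2's unprotected rate exceeds the capacity at which the eavesdropper hears User~2, or that the return link is noiseless and the eavesdropper's transition probabilities are positive. A single-letter condition then decides between two cases: non-adaptive codes attain Shannon's inner bound with no secrecy loss, or they fall short of it and two-round codes strictly outperform them. For independent links, this gives a necessary and sufficient criterion for an adaptive gain. If the links are independent, a gain exists, and the eavesdropper's total capacity is below that of the return link, then every further round strictly enlarges the capacity region. The proofs use a finite-round inner bound that holds for every channel and contains the earlier bound in the limit. For noiseless cross-links it is the exact $T$-round capacity region for every $T$.
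\end{abstract}

\section{Introduction}

In a two-way channel, a terminal may choose its next input after seeing its past outputs. Whether this raises the achievable rates has been studied since Shannon's paper \cite{Shannon,Dueck79,WSAL}. In the presence of an eavesdropper \cite{Wyner}, past outputs can also supply key material. We consider strong one-sided secrecy, which requires the total leakage about User~1's message to vanish and places no secrecy requirement on User~2's message.

Non-adaptive codes for two-way wiretap channels were introduced by Tekin and Yener \cite{TY}. Adaptive key exchange was developed in \cite{HY,GKYG,PB}, and He and Yener \cite{HY} proved that ignoring the received signals can cause an unbounded loss on Gaussian channels. One-sided secrecy was studied in \cite{QCVT16,QCVT17}. The closest work is that of Hayashi and Chen \cite{HC26}, which builds on \cite{CH26}. In the notation of Section~\ref{sec:model}, their adaptive inner bound $\mathcal R_{\rm A}$ is the closed convex hull of the regions
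\begin{equation}
R_1\le\min\{A,A+B-E\},\qquad R_2\le B,\qquad R_1+R_2\le A+B-C,
\label{eq:HC}
\end{equation}
taken over auxiliary distributions that meet three feasibility conditions. At a fixed distribution, \eqref{eq:HC} improves on their non-adaptive inner bound exactly when $C>0$ and $E<B+C$ \cite[Theorem~4]{HC26}. As they point out, this comparison of two constructions does not establish an advantage over all non-adaptive codes. They prove such an advantage for a two-parameter binary family with noiseless cross-links.

The obstacle to a general separation is that the non-adaptive capacity region is unknown for noisy links. The usual wiretap converse conditions on variables that make the two inputs dependent \cite[Remark~1]{HC23}. We therefore avoid computing that region. We show how to improve an arbitrary optimal code by appending one round, and we determine separately when there is room for this improvement.

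This paper makes four contributions. First, we prove an inner bound for $T$-round codes on every finite channel (Theorem~\ref{thm:inner}). Its limit contains $\mathcal R_{\rm A}$. On the binary family of \cite{HC26}, two rounds already achieve points outside $\mathcal R_{\rm A}$.

Second, we obtain an operational counterpart of the criterion of \cite{HC26} (Theorem~\ref{thm:criterion}, the main result). We assume that User~2's rate exceeds the eavesdropper's capacity $\Gamma$ for User~2's signal, or that the return link is noiseless and the eavesdropper's transition probabilities are positive. The forward link is arbitrary. If some input distribution attaining Shannon's inner bound hides User~1's signal completely, secrecy costs non-adaptive codes nothing. Otherwise, two-round codes strictly outperform all non-adaptive stochastic codes. For independent links this decides exactly when adaptation helps.

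Third, for independent links we extend the separation to every number of rounds (Theorem~\ref{thm:hierarchy}). Suppose that a gain exists and that the eavesdropper's total capacity is below that of the return link. Then $T+1$ rounds are strictly better than $T$ for every $T$, and $\Theta(\log(1/\epsilon))$ rounds are necessary and sufficient to come within $\epsilon$ of both link capacities. Strictness also holds if a gain exists, $\Gamma$ is below the return-link capacity, and the eavesdropper hears User~2 only through User~1's output.

Fourth, we determine the $T$-round capacity region for noiseless cross-links and an arbitrary eavesdropper (Theorem~\ref{thm:exact}). For the whole binary family, this gives User~1's optimal rate in closed form when User~2 sends at full rate.

Some assumption on the return link is needed for the criterion; see Remark~\ref{rem:sharp}. We do not settle the case of a noisy return link used at a rate at most $\Gamma$.

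Section~\ref{sec:model} fixes the notation. Sections~\ref{sec:inner} and~\ref{sec:converse} give the inner bound and the non-adaptive converse bounds. Sections~\ref{sec:criterion} and~\ref{sec:hierarchy} prove the separation theorems. Section~\ref{sec:exact} treats noiseless cross-links and the binary family, and Section~\ref{sec:conclusion} concludes. Three proofs are deferred to the appendices.

\section{Channel model, round-limited codes, and information quantities}
\label{sec:model}

\subsection{Channel model and codes}
The channel $W=P_{Y_1Y_2Z\mid X_1X_2}$ is memoryless and has finite alphabets. User~$i$ sends $X_i$ and observes $Y_i$, and the eavesdropper observes $Z$. We call $P_{Y_2\mid X_1X_2}$ the \emph{forward link} and $P_{Y_1\mid X_1X_2}$ the \emph{return link}. The links are \emph{independent} if $P_{Y_1Y_2\mid X_1X_2}=P_{Y_1\mid X_2}P_{Y_2\mid X_1}$. This places no restriction on $Z$. Logarithms are natural, $h_2$ is the binary entropy, and $[x]^+=\max\{x,0\}$.

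In a code of length $N$, User~$i$ holds a uniform message $M_i$ and a finite private seed $\Omega_i$. These four variables are independent. The \emph{view} of a user consists of its message, its seed, and its past outputs. Inputs and decoding decisions are functions of the view. Given $(M_i,X_i^N,Y_i^N)$, the seed $\Omega_i$ is independent of the other message, so these decoders are no stronger than those of \cite{HC26}.

A code has \emph{$T$ rounds} if the block is divided in advance into $T$ consecutive intervals, of lengths $n_1,\dots,n_T\ge0$, and the inputs in each interval use only outputs of earlier intervals. One-round codes are the non-adaptive stochastic codes of \cite{HC26}. A superscript $[t]$ denotes the symbols of round $t$. We write $\Sigma_{i,t}$ for User~$i$'s view after round $t$, and $\Sigma_i$ for its final view.

Let $\Pi_t$ consist of all symbols $X_1,X_2,Y_1,Y_2$ in rounds $1,\dots,t$. The probability of a value of $\Pi_t$, given the messages and seeds, is a channel factor times one consistency indicator for each user. Hence
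\begin{equation}
(M_1,\Omega_1)\perp(M_2,\Omega_2)\mid\Pi_t .
\label{eq:rectangle}
\end{equation}

\subsection{Strong one-sided secrecy and capacity regions}
A pair $(R_1,R_2)$ is achievable if there are codes with $N^{-1}H(M_i)\to R_i$, vanishing average error probability, and $I(M_1;Z^N)\to0$. Let $\mathcal C_T$ be the set of pairs achievable with $T$ rounds, and $\mathcal C_\infty$ the set achievable with unrestricted adaptation. These sets are closed, by a diagonal argument. They are also closed under lowering either rate, since part of a message can be moved into the seed. Put
\begin{equation}
c_T(r):=\max\{R_1:(R_1,r)\in\mathcal C_T\}.
\end{equation}

\subsection{Information quantities}
Let $\mathcal Q$ be the set of finite laws $P=P_QP_{V_1X_1\mid Q}P_{V_2X_2\mid Q}$. We use the quantities of \cite{HC26}, with a time-sharing variable added:
\begin{equation}
\begin{aligned}
A&:=I(V_1;Y_2\mid X_2,Q),& B&:=I(V_2;Y_1\mid X_1,Q),\\
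C&:=I(V_1;Z\mid Q),& E&:=I(V_1,V_2;Z\mid Q).
\end{aligned}
\end{equation}
We also put
\begin{equation}
F:=[A-\max\{C,E-B\}]^+,\qquad G:=[A+B-E]^+ ,
\end{equation}
so that $0\le F\le\min\{A,G\}$.

Let $\mathcal Q_0$ contain the laws with $V_1=X_1$ and $V_2=X_2$. Let $\mathcal Q_1$ contain those in which $V_2=X_2$ and $V_1$ is a function of $(X_1,Q)$. Over either class, a finite list of information quantities conditioned on $Q$ ranges over the convex hull of a compact set, and hence over a compact set.

Define the capacities
\begin{equation}
\begin{aligned}
A_{\max}&:=\max_{x_2,P_{X_1}}I(X_1;Y_2\mid X_2=x_2),&
B_{\max}&:=\max_{x_1,P_{X_2}}I(X_2;Y_1\mid X_1=x_1),\\
\Gamma&:=\max_{x_1,P_{X_2}}I(X_2;Z\mid X_1=x_1),&
\Gamma_{12}&:=\max_{P_{X_1X_2}}I(X_1,X_2;Z).
\end{aligned}
\end{equation}
Each channel use adds at most $A_{\max}$ to the information about $M_1$ in User~2's view, and at most $B_{\max}$ in the other direction. Thus $\mathcal C_\infty\subseteq[0,A_{\max}]\times[0,B_{\max}]$.

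For $0\le r\le B_{\max}$, the boundary of Shannon's inner bound without secrecy is
\begin{equation}
s(r):=\max\{A(P):P\in\mathcal Q_0,\ B(P)\ge r\}.
\end{equation}
It is upper semicontinuous by compactness, and it equals $A_{\max}$ for independent links. We call the rate $r$ \emph{masked} if some $P\in\mathcal Q_1$ satisfies
\begin{equation}
A(P)\ge s(r),\qquad B(P)\ge r,\qquad C(P)=0 .
\label{eq:masked}
\end{equation}
By Carath\'eodory's theorem, four values of $Q$ suffice in \eqref{eq:masked}.

We will use the following standard bounds. Let $X_1^n\perp X_2^n\mid U$, and let the outputs be generated by $W^{\otimes n}$. Take $J$ uniform on $\{1,\dots,n\}$, and define $P\in\mathcal Q_0$ by $Q=(J,U)$ and $X_i=X_{i,J}$. Then
\begin{equation}
I(X_1^n;Y_2^n\mid X_2^n,U)\le nA(P),\qquad I(X_2^n;Y_1^n\mid X_1^n,U)\le nB(P).
\label{eq:single}
\end{equation}

\section{An inner bound for every number of rounds}
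\label{sec:inner}

\subsection{One-round uncertainty bounds}
The next lemma interprets $F$ as the eavesdropper's uncertainty about User~1's codeword index, and $G$ as its uncertainty about both indices.

\begin{lemma}[One-round code]
\label{lem:one}
Fix $P\in\mathcal Q$ and $\epsilon>0$. For some $\gamma>0$ and all large $n$, there is a non-adaptive code of length $n$ whose messages $L_1,L_2$ are uniform binary strings of rates at least $A-\epsilon$ and $B-\epsilon$, with the following property. With probability at least $1-e^{-\gamma n}$, both strings are decoded correctly and the posterior probabilities satisfy
\begin{equation}
p(L_1\mid Z^n)\le e^{-n(F-\epsilon)},\qquad p(L_1,L_2\mid Z^n)\le e^{-n(G-\epsilon)}.
\label{eq:posterior}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

\subsection{Multiround construction}
Let $\mathcal R_T$ be the closure of the set of nonnegative pairs satisfying
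\begin{align}
R_1&\le\sum_{u<t}\lambda_uG_u+\lambda_tF_t+\sum_{u>t}\lambda_uA_u\qquad(1\le t\le T),\label{eq:cut}\\
R_2&\le\sum_{u=1}^T\lambda_uB_u\label{eq:R2}
\end{align}
for some $P_1,\dots,P_T\in\mathcal Q$ and some probability vector $(\lambda_1,\dots,\lambda_T)$. A subscript $u$ denotes evaluation at $P_u$.

\begin{theorem}[Finite-round achievable region]
\label{thm:inner}
For every channel and every $T\ge1$, $\mathcal R_T\subseteq\mathcal C_T$.
\end{theorem}

In the construction, the confidential message is a causal hash of the indices sent so far. The analysis adapts the second-moment proof of privacy amplification \cite{BBCM}. Treating a message as a bin index and then inverting the binning follows \cite{YAG}.

\begin{IEEEproof}
Rounds of weight zero may be deleted, since this only removes constraints. Fix $\epsilon>0$. In round $t$, use the code of Lemma~\ref{lem:one} for $P_t$, with length $n_t=\lfloor\lambda_tN\rfloor$ and indices $L_{1,t},L_{2,t}$. Fill any remaining channel uses with fixed letters.

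\textit{Step 1: Message lengths.}
Put $\beta_t:=\sum_{u<t}\lambda_uG_u+\lambda_tF_t$. This sequence is nonnegative and nondecreasing. Define $\sigma_0:=0$ and
\[
\sigma_t:=\min\{\sigma_{t-1}+\lambda_tA_t,\ \beta_t\}.
\]
Then $0\le\sigma_t-\sigma_{t-1}\le\lambda_tA_t$. Since $F_1\le A_1$, unrolling the recursion shows that $\sigma_T$ is the smallest right-hand side in \eqref{eq:cut}. Let
\[
k_t:=\bigl\lfloor N[\sigma_t-\sigma_{t-1}-3\epsilon]^+/\log2\bigr\rfloor,\qquad K_t:=2^{k_1+\dots+k_t},\qquad K_0:=1.
\]
For large $N$, the string $L_{1,t}$ has at least $k_t$ bits. Moreover,
\begin{equation}
K_t=1\quad\text{or}\quad K_t\le e^{N(\beta_t-3\epsilon)}.
\label{eq:Kt}
\end{equation}
Take $M_1=(M_{1,1},\dots,M_{1,T})$ with $M_{1,t}\in\{0,1\}^{k_t}$, and $M_2=(L_{2,1},\dots,L_{2,T})$. Their rates are within $3T\epsilon+o(1)$ of the bounds \eqref{eq:cut}--\eqref{eq:R2}.

\textit{Step 2: Encoding and decoding.}
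Write $L_{1,t}=(S_t,O_t)$, where $S_t$ has $k_t$ bits. Let
\[
\Xi_t:=(L_{1,1},L_{2,1},\dots,L_{1,t-1},L_{2,t-1},L_{1,t}),
\]
and let $\Xi_t^-$ be $\Xi_t$ with $S_t$ removed. Given functions $f_t$ with values in $\{0,1\}^{k_t}$, define
\[
\psi(\Xi_T):=\bigl(S_t\oplus f_t(\Xi_t^-)\bigr)_{t=1}^T .
\]
User~1 draws $O_t$ uniformly and sets $S_t=M_{1,t}\oplus f_t(\widehat\Xi_t^-)$. The hat means that User~2's indices are replaced by their decoded values. User~2 evaluates $\psi$ on its own estimate of $\Xi_T$.

Since $M_{1,t}$ is fresh and uniform, $L_{1,t}$ is uniform and independent of $M_2$ and of the earlier rounds, even after a decoding error. The indices and channel symbols of different rounds are therefore independent, and their law does not depend on the functions $f_t$. Outside an event of exponentially small probability, all indices are decoded correctly. In that case $M_1=\psi(\Xi_T)$ and both messages are recovered.

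\textit{Step 3: Leakage.}
Choose the $f_t$ independently and uniformly at random. For two values $\xi,\xi'$ of $\Xi_T$, let $t$ be the largest index for which the prefixes $\xi_t,\xi'_t$ agree, with $t=0$ if there is none. For each $u>t$, either $\xi_u,\xi_u'$ differ only in $S_u$, or $f_u$ is evaluated at two different points. The $u$th components of $\psi$ then agree with probability $0$ or $2^{-k_u}$, respectively. Hence
\begin{equation}
\Pr\{\psi(\xi)=\psi(\xi')\}\le K_t/K_T .
\label{eq:collision}
\end{equation}

Fix a value $z$ of $Z^N$. Let $p'(\xi):=p(\xi\mid z)$ if $p(\xi_t\mid z)\le e^{-N(\beta_t-2\epsilon)}$ for every $t$, and let $p'(\xi):=0$ otherwise. Denote the total mass of $p'$ by $\pi_z$. The posterior factors over the rounds, so \eqref{eq:posterior} shows that $\mathbb E[1-\pi_{Z^N}]$ is exponentially small.

Let $\mu$ be the image of $p'$ under $\psi$. Grouping the pairs $(\xi,\xi')$ by $t$ and using \eqref{eq:Kt}--\eqref{eq:collision} gives
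\[
\mathbb E_f\Bigl[K_T\sum_m\mu(m)^2\Bigr]\le\pi_z^2+\sum_{t:K_t>1}K_te^{-N(\beta_t-2\epsilon)}\le\pi_z^2+Te^{-N\epsilon}.
\]
By the Cauchy--Schwarz inequality, $\mathbb E_f\sum_m|\mu(m)-\pi_z/K_T|\le(Te^{-N\epsilon})^{1/2}$.

Now average over $z$, and add the discarded mass and the decoding error probability. For some fixed functions $f_t$, the law of $(M_1,Z^N)$ is within an exponentially small total variation distance $d$ of $P_{M_1}P_{Z^N}$. Continuity of entropy gives $I(M_1;Z^N)\le d\log K_T+h_2(d)\to0$. Letting $\epsilon\downarrow0$ completes the proof.
\end{IEEEproof}

\begin{corollary}[Geometric round lengths]
\label{cor:geometric}
Let $P_1=\dots=P_T=P$ with $F<A$, and put $\rho:=(G-F)/(A-F)$. The largest $R_1$ allowed by \eqref{eq:cut}, over all weights, is
\begin{equation}
A-\frac{A-F}{1+\rho+\dots+\rho^{T-1}} .
\label{eq:geometric}
\end{equation}
\end{corollary}
\begin{IEEEproof}
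Put $\bar\lambda_t:=\lambda_1+\dots+\lambda_t$ and $R_1=A-g$. Then \eqref{eq:cut} reads $\bar\lambda_t\le\rho\bar\lambda_{t-1}+g/(A-F)$. Iterating up to $\bar\lambda_T=1$ gives the bound. Equality holds when $\lambda_{t+1}=\rho\lambda_t$ for all $t$.
\end{IEEEproof}

\begin{remark}[Relation to the earlier inner bounds]
The region $\mathcal R_1$ contains the non-adaptive inner bound of \cite{HC26}. Expression \eqref{eq:geometric} tends to $\min\{A,G\}$, and it does so exponentially fast in $T$ unless $\rho=1$. By comparison, the fixed-round code of \cite{HC26} loses a fraction $1/T$ of both rates. If $F=A$, one round already attains $A$. Hence $\mathcal R_{\rm A}$ lies in the closure of $\bigcup_T\mathcal R_T$. No sum-rate constraint appears, because $M_2$ itself enters the hash. The use of one message as a pad for another is known from individual secrecy \cite{CKS}.
\end{remark}

\section{Converse bounds for non-adaptive codes}
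\label{sec:converse}

Both results in this section use the fact that, in a non-adaptive code, User~2's input can be resampled without changing its joint law with User~1's variables. The first is a coupling bound in the manner of Sato \cite{Sato}.

For $P\in\mathcal Q_0$, let $(X_2',Y_2')$ be a copy of $(X_2,Y_2)$ that is conditionally independent of $Z$ given $(Q,X_1)$. Define
\begin{equation}
\phi(r):=\max\{I(X_1;Y_2'\mid X_2',Z,Q):P\in\mathcal Q_0,\ B(P)\ge r\}.
\end{equation}

\begin{proposition}[Non-adaptive outer bound]
\label{prop:outer}
For every channel and every $r\in[0,B_{\max}]$, $c_1(r)\le\phi(r)\le s(r)$.
\end{proposition}
\begin{IEEEproof}
Take non-adaptive codes achieving $(R_1,r)$. Draw an independent copy $X_2'^N$ of $X_2^N$, and pass $(X_1^N,X_2'^N)$ through an independent copy of the channel. Then $(M_1,X_2'^N,Y_2'^N)$ has the law of $(M_1,X_2^N,Y_2^N)$, and $X_2'^N\perp(M_1,Z^N)$. Fano's inequality gives
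\begin{align*}
NR_1-o(N)&\le I(M_1;X_2'^N,Y_2'^N)\le I(M_1;Z^N)+I(M_1;Y_2'^N\mid X_2'^N,Z^N)\\
&\le o(1)+\sum_j\bigl[H(Y'_{2,j}\mid X'_{2,j},Z_j)-H(Y'_{2,j}\mid X_{1,j},X'_{2,j})\bigr].
\end{align*}
With $Q=J$, the sum equals $NI(X_1;Y_2'\mid X_2',Z,Q)$. For the same law, Fano's inequality and \eqref{eq:single} give $B\ge r-o(1)$. Compactness yields $R_1\le\phi(r)$. Finally, $I(X_1;Y_2'\mid X_2',Z,Q)=A-I(Y_2';Z\mid X_2',Q)\le A$.
\end{IEEEproof}

When $Y_2=X_1$, the objective is $H(X_1\mid Z,Q)$, so the proposition contains the outer bound in \cite[Theorem~5]{HC26}. The next lemma gives a necessary condition for attaining $s(r)$. Its proof uses the wringing technique of Dueck and Ahlswede \cite{Dueck81,Ahlswede}.

\begin{lemma}[Secrecy without rate loss requires masking]
\label{lem:wring}
Consider a sequence of finite random variables with $n\to\infty$ and $(M,X_1^n)\perp X_2^n\mid U$, and let the outputs be generated by $W^{\otimes n}$. Suppose that
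\begin{equation}
\begin{aligned}
I(M;Y_2^n\mid X_2^n,U)&\ge ns(r)-o(n),\\
I(X_2^n;Y_1^n\mid X_1^n,U)&\ge nr-o(n),\\
I(M;Z^n\mid U)&=o(n).
\end{aligned}
\label{eq:wring}
\end{equation}
Then $r$ is masked.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:wring}.
\end{IEEEproof}

\section{An operational criterion for adaptive gain}
\label{sec:criterion}

\subsection{Appending a round to an arbitrary code}
A \emph{protocol} is defined like a code, but it has no decoders, and its independent messages $V_1,V_2$ may have any finite distributions.

\begin{lemma}[Gain from one more round]
\label{lem:add}
Let $r\in[0,B_{\max}]$, $R\in\mathbb R$, and $\kappa\ge0$. Suppose that a sequence of $T$-round protocols of lengths $N\to\infty$ satisfies
\begin{equation}
\begin{aligned}
I(V_1;\Sigma_2)-I(V_1;Z^N)&\ge NR-o(N),\\
I(V_2;\Sigma_1)&\ge Nr-o(N),\\
I(V_2;\Sigma_1)-I(V_2;Z^N\mid V_1)&\ge N\kappa-o(N).
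\end{aligned}
\label{eq:protocol}
\end{equation}
Then $c_T(r)\ge R$. If $\kappa>0$, then also
\begin{equation}
c_{T+1}(r)\ge R+\frac{\kappa}{\kappa+s(r)}\bigl(s(r)-R\bigr).
\label{eq:add}
\end{equation}
\end{lemma}
\begin{IEEEproof}
One execution of the protocol is a two-way wiretap channel $W'$ with inputs $(V_1,V_2)$ and outputs $(\Sigma_1,\Sigma_2,Z^N)$. Any number of independent executions can be run side by side in $T$ rounds. By \eqref{eq:protocol}, the quantities of $W'$ under the given input law satisfy
\[
B'\ge Nr-o(N),\qquad F'\ge NR-o(N),\qquad G'\ge N(R+\kappa)-o(N).
\]
Theorem~\ref{thm:inner}, applied to $W'$ with one round, gives $(F'/N,B'/N)\in\mathcal C_T$. Letting $N\to\infty$ proves the first claim.

The proof of Theorem~\ref{thm:inner} uses the channel only through Lemma~\ref{lem:one}, separately in each round. It therefore allows different channels in different rounds, with $\lambda_t$ counting uses of the $t$th channel per unit blocklength. For fixed $N$, use $W'$ first, with weight $(1-\lambda)/N$. Then use $W$, with weight $\lambda$ and a law attaining $s(r)$. This takes $T+1$ rounds of $W$.

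As $N\to\infty$, the bound \eqref{eq:R2} allows $R_2=r$, and the two bounds \eqref{eq:cut} allow
\[
R_1=\min\{(1-\lambda)R+\lambda s(r),\ (1-\lambda)(R+\kappa)\}.
\]
The choice $\lambda=\kappa/(\kappa+s(r))$ gives \eqref{eq:add}.
\end{IEEEproof}

\subsection{The separation theorem}

\begin{theorem}[Criterion for adaptive gain]
\label{thm:criterion}
Let $r\in[0,B_{\max}]$, and assume one of the following conditions:
\begin{itemize}
\item[(R1)] $r>\Gamma$;
\item[(R2)] $Y_1=X_2$, $|\mathcal X_2|\ge2$, and all entries of $P_{Z\mid X_1X_2}$ are positive.
\end{itemize}
If $r$ is masked, then $c_1(r)=s(r)$. If $r$ is not masked, then
\begin{equation}
c_1(r)<s(r)\qquad\text{and}\qquad c_1(r)<c_2(r).
\end{equation}
Under (R1), the gain satisfies
\begin{equation}
c_2(r)-c_1(r)\ge\frac{r-\Gamma}{r-\Gamma+s(r)}\bigl(s(r)-c_1(r)\bigr).
\label{eq:gain}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textit{Step 1: Masked rates.}
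Let $P$ satisfy \eqref{eq:masked}. Since $C=0$ and $X_2\perp(V_1,X_1)\mid Q$,
\[
E=I(X_2;Z\mid V_1,Q)\le I(X_2;Z\mid X_1,Q).
\]
Under (R1) the right-hand side is at most $\Gamma<B$. Under (R2) it is at most $H(X_2\mid Q)=B$. Thus $F=A$, and Theorem~\ref{thm:inner} gives $c_1(r)\ge s(r)$. Proposition~\ref{prop:outer} gives equality.

\textit{Step 2: Rates that are not masked.}
Take non-adaptive codes achieving $(c_1(r),r)$. If $c_1(r)=s(r)$, then Fano's inequality and secrecy give \eqref{eq:wring} with $M=M_1$ and constant $U$. Lemma~\ref{lem:wring} would make $r$ masked. Hence $c_1(r)<s(r)$.

\textit{Step 3: Gain from a second round.}
Under (R1), the same codes satisfy
\[
I(M_2;Z^N\mid M_1)\le I(X_2^N;Z^N\mid X_1^N)\le N\Gamma,
\]
because $(M_2,X_2^N)\perp(M_1,X_1^N)$. So \eqref{eq:protocol} holds with $V_i=M_i$, $R=c_1(r)$, and $\kappa=r-\Gamma$. Lemma~\ref{lem:add} gives \eqref{eq:gain}, whose right-hand side is positive by Step~2 when $r$ is not masked.

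Under (R2), redraw each letter of $X_2^N$ uniformly with a small probability $\delta$. Let $w$ be the smallest entry of $P_{Z\mid X_1X_2}$. Appendix~\ref{app:perturb} shows that the resulting one-round protocols satisfy \eqref{eq:protocol} with
\begin{equation}
R=c_1(r)-\delta\log\frac{|\mathcal Y_2|}{w^2},\qquad
\kappa=\frac\delta2\log\frac1\delta-\delta\log\frac1w .
\label{eq:perturb}
\end{equation}
When $c_1(r)<s(r)$, the gain in \eqref{eq:add} has order $\delta\log(1/\delta)$, while the loss in $R$ has order $\delta$. Thus $c_2(r)>c_1(r)$ for small $\delta$.
\end{IEEEproof}

Replacing $c_1(r)$ by $\phi(r)$ on the right of \eqref{eq:gain} gives a single-letter lower bound on the gain.

\begin{corollary}[Necessary and sufficient condition for independent links]
\label{cor:iff}
Let the links be independent. Under (R1) or (R2), $c_\infty(r)>c_1(r)$ if and only if $r$ is not masked. If $\Gamma<B_{\max}$, the following are equivalent:
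\begin{itemize}
\item[(a)] $\mathcal C_1=\mathcal C_\infty$;
\item[(b)] $\mathcal C_1=\mathcal C_2$;
\item[(c)] the links have capacity-achieving inputs $P_{X_1},P_{X_2}$ such that, under $P_{X_1}P_{X_2}$, the output $Z$ is independent of the random row $P_{Y_2\mid X_1}(\cdot\mid X_1)$.
\end{itemize}
If the rows of the forward link are distinct, the independence in (c) means $I(X_1;Z)=0$.
\end{corollary}
\begin{IEEEproof}
Here $c_\infty(r)\le A_{\max}=s(r)$, so the first claim follows from Theorem~\ref{thm:criterion}.

Condition (c) holds exactly when $B_{\max}$ is masked. Given (c), take $V_1$ to be the row. Conversely, suppose that \eqref{eq:masked} holds at $r=B_{\max}$, and condition on a value of $Q$. Both inputs must achieve capacity, and $I(X_1;Y_2\mid V_1)=0$. The row is then a function of $V_1$, which is independent of $Z$.

By Theorem~\ref{thm:criterion}, (c) implies $(A_{\max},B_{\max})\in\mathcal C_1$, and hence (a). Clearly (a) implies (b). If (c) fails, the same theorem shows that (b) fails.
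\end{IEEEproof}

\begin{remark}[Interpretation and scope]
The fixed-distribution conditions of \cite{HC26} can be written as $I(V_1;Z)>0$ and $I(V_2;Z\mid V_1)<B$. The failure of (c) and the inequality $\Gamma<B_{\max}$ play the same two roles for the capacity regions. For links that are not independent, masking does not rule out a gain, because adaptation may exceed Shannon's inner bound even without an eavesdropper \cite{Dueck79}.
\end{remark}

\section{Strict gain from every additional round}
\label{sec:hierarchy}

For independent links, define the secrecy loss when User~2 sends at full rate by
\[
g_T:=A_{\max}-c_T(B_{\max}).
\]

\begin{theorem}[Round hierarchy]
\label{thm:hierarchy}
Let the links be independent, and suppose that $B_{\max}$ is not masked.
\begin{itemize}
\item[(i)] There is $\theta>0$ such that $g_T\ge\theta^T$ for all $T\ge1$.
\item[(ii)] If $\Gamma_{12}<B_{\max}$, then $g_{T+1}\le\dfrac{A_{\max}}{A_{\max}+B_{\max}-\Gamma_{12}}\,g_T$ for all $T\ge1$.
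\item[(iii)] If $\Gamma<B_{\max}$ and $W=P_{Y_1\mid X_2}P_{Y_2\mid X_1}P_{Z\mid X_1Y_1Y_2}$, then $g_{T+1}<g_T$ for all $T\ge1$.
\end{itemize}
Under the assumptions of (ii) or (iii), therefore,
\begin{equation}
\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3\subsetneq\cdots\subsetneq\mathcal C_\infty .
\label{eq:chain}
\end{equation}
Under that of (ii), the least $T$ with $g_T\le\epsilon$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\downarrow0$.
\end{theorem}

\begin{IEEEproof}
Take $T$-round codes achieving $(R_1,R_2)=(A_{\max}-g_T,B_{\max})$. Pass to a subsequence on which $n_t/N\to\lambda_t$ for every $t$. Put $N_t:=n_1+\dots+n_t$ and $\bar\lambda_t:=\lambda_1+\dots+\lambda_t$.

\textit{Step 1: A uniform one-round loss.}
There is $\Delta>0$ such that
\begin{equation}
I(M;Y_2^n\mid X_2^n,U)+I(X_2^n;Y_1^n\mid X_1^n,U)-I(M;Z^n\mid U)\le n(A_{\max}+B_{\max}-\Delta)
\label{eq:Delta}
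\end{equation}
for every $n$ and all variables with $(M,X_1^n)\perp X_2^n\mid U$. Otherwise there is a sequence whose deficit per letter tends to zero, and by independent repetition we may assume $n\to\infty$. The first two terms are at most $nA_{\max}$ and $nB_{\max}$, so this sequence satisfies \eqref{eq:wring} with $r=B_{\max}$. By Lemma~\ref{lem:wring}, $B_{\max}$ would be masked.

\textit{Step 2: Proof of (i).}
Fix $t$ and let $U=\Pi_{t-1}$. Then $H(U)\le\Lambda N_{t-1}$, where $\Lambda:=\log(|\mathcal X_1||\mathcal X_2||\mathcal Y_1||\mathcal Y_2|)$. By \eqref{eq:rectangle},
\[
I(M_1;\Sigma_{2,t})\le I(M_1;U,\Sigma_{2,t})\le H(U)+I(M_1;Y_2^{[t]}\mid X_2^{[t]},U).
\]
The later rounds add at most $(N-N_t)A_{\max}$. The same argument applies to $M_2$. Fano's inequality and secrecy now give
\begin{align*}
NR_1&\le H(U)+I(M_1;Y_2^{[t]}\mid X_2^{[t]},U)+(N-N_t)A_{\max}+o(N),\\
NR_2&\le H(U)+I(X_2^{[t]};Y_1^{[t]}\mid X_1^{[t]},U)+(N-N_t)B_{\max}+o(N),\\
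0&\le H(U)-I(M_1;Z^{[t]}\mid U)+o(N).
\end{align*}
Adding these inequalities and applying \eqref{eq:Delta} yields $\lambda_t\Delta\le g_T+3\Lambda\bar\lambda_{t-1}$. Hence
\[
g_T+3\Lambda\bar\lambda_t\le(1+3\Lambda/\Delta)(g_T+3\Lambda\bar\lambda_{t-1}).
\]
Iteration gives $g_T\ge3\Lambda(1+3\Lambda/\Delta)^{-T}$, which proves (i).

\textit{Step 3: Proof of (ii).}
Every adaptive code satisfies $I(M_1,M_2;Z^N)\le\sum_jI(X_{1,j},X_{2,j};Z_j)\le N\Gamma_{12}$. Apply Lemma~\ref{lem:add} with $r=B_{\max}$, $R=A_{\max}-g_T$, and $\kappa=B_{\max}-\Gamma_{12}$.

\textit{Step 4: Proof of (iii).}
We use induction on $T$, and first show that $\lambda_T>0$. This is clear for $T=1$. If $T\ge2$ and $\lambda_T=0$, deleting the last round changes the quantities in \eqref{eq:protocol} by $o(N)$. Lemma~\ref{lem:add} with $\kappa=0$ then gives $g_{T-1}\le g_T$, contrary to the induction hypothesis.

Let $\Theta_j:=(M_1,\Omega_1,Y_1^j,Y_2^j,Z^j)$. The input $X_{1,j}$ is a function of $\Theta_{j-1}$. By the assumed factorization, $(Y_{2,j},Z_j)$ is generated from $(X_{1,j},Y_{1,j})$ alone. Therefore
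\[
I(M_2;\Theta_j)-I(M_2;\Theta_{j-1})=I(M_2;Y_{1,j}\mid\Theta_{j-1})\le B_{\max}.
\]
Since $\Theta_{N_{T-1}}$ determines $X_1^{[T]}$, it follows that
\[
I(M_2;Z^N\mid M_1)\le I(M_2;\Theta_{N_{T-1}},Z^{[T]})\le(N-n_T)B_{\max}+n_T\Gamma .
\]
Thus Lemma~\ref{lem:add} applies with $\kappa=\lambda_T(B_{\max}-\Gamma)>0$. Since $g_T>0$ by (i), it gives $g_{T+1}<g_T$.

The last two assertions follow by combining (i) with (ii) or (iii).
\end{IEEEproof}

\section{Noiseless cross-links and the binary family}
\label{sec:exact}

\subsection{Exact capacity region for each number of rounds}
If $Y_1=X_2$ and $Y_2=X_1$, then every $P\in\mathcal Q_0$ has
\begin{equation}
A=H(X_1\mid Q),\quad B=H(X_2\mid Q),\quad F=H(X_1\mid Z,Q),\quad G=H(X_1,X_2\mid Z,Q).
\label{eq:noiseless}
\end{equation}

\begin{theorem}[$T$-round capacity region]
\label{thm:exact}
Let $Y_1=X_2$ and $Y_2=X_1$, and let $P_{Z\mid X_1X_2}$ be arbitrary. For every finite $T$, the region $\mathcal C_T$ consists of the nonnegative pairs satisfying \eqref{eq:cut}--\eqref{eq:R2} for some weights and some $P_1,\dots,P_T\in\mathcal Q_0$.
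\end{theorem}
\begin{IEEEproof}
Achievability follows from Theorem~\ref{thm:inner}. For the converse, let $J_u$ be a uniform position in a nonempty round $u$. Define $P_u$ by $Q=(J_u,\Pi_{u-1})$ and $X_i=X_{i,J_u}$. By \eqref{eq:rectangle}, $P_u\in\mathcal Q_0$. Choose $P_u$ arbitrarily for an empty round.

The same relation gives $I(M_1;\Sigma_2)\le I(M_1;\Pi_T)$ and $I(M_1;X_2^{[u]}\mid\Pi_{u-1},X_1^{[u]})=0$. For each $t$, Fano's inequality therefore yields
\begin{align*}
NR_1-o(N)&\le I(M_1;\Pi_{t-1},X_1^{[t]})+\sum_{u>t}I(M_1;X_1^{[u]}\mid\Pi_{u-1})\\
&\le I(M_1;Z^N)+H(\Pi_{t-1},X_1^{[t]}\mid Z^N)+\sum_{u>t}n_uA_u\\
&\le I(M_1;Z^N)+\sum_{u<t}n_uG_u+n_tF_t+\sum_{u>t}n_uA_u .
\end{align*}
The last step uses the chain rule and keeps only $(\Pi_{u-1},Z_j)$ in the conditioning at position $j$ of round $u$. Similarly,
\[
NR_2-o(N)\le I(M_2;\Pi_T)\le\sum_uH(X_2^{[u]}\mid\Pi_{u-1})\le\sum_un_uB_u .
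\]
Divide by $N$ and use compactness.
\end{IEEEproof}

\begin{remark}[The assumptions of Theorem~\ref{thm:criterion}]
\label{rem:sharp}
Take noiseless binary cross-links and the integer sum $Z=X_1+X_2$. Then $F=G$ in \eqref{eq:noiseless}. The preceding converse, with one round per channel use and $t=N$, gives $\mathcal C_\infty=\mathcal C_1$. Nevertheless, the rate $r=\log2=\Gamma$ is not masked. Thus (R1) cannot be weakened to $r\ge\Gamma$, and positivity cannot be removed from (R2).
\end{remark}

\subsection{The binary family with noiseless links}
The family of \cite{HC26} has noiseless binary cross-links, parameters $0<a<b<1/2$, and the eavesdropper
\begin{equation}
\begin{array}{c|cccc}
(x_1,x_2)&(0,0)&(0,1)&(1,0)&(1,1)\\ \hline
P_{Z\mid X_1X_2}(1\mid x_1,x_2)&a&b&1-b&1-a
\end{array}
\label{eq:family}
\end{equation}

\begin{corollary}[Closed form at full User~2 rate]
\label{cor:binary}
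Put $\tau:=(a+b)/2$. For every channel in this family and every finite $T$,
\begin{equation}
c_T(\log2)=\log2-\frac{\log2-h_2(\tau)}{1+\rho+\dots+\rho^{T-1}},\qquad
\rho=1+\frac{h_2(a)+h_2(b)}{2(\log2-h_2(\tau))}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:exact}, the rate $R_2=\log2$ forces $X_2$ to be uniform given $Q$ in every round of positive weight. For uniform $X_2$, the entropies $H(X_1)$, $H(X_1\mid Z)$, and $H(X_1,X_2\mid Z)$ are concave in $P_{X_1}(1)$. They are symmetric about $1/2$, because complementing $x_1,x_2,z$ preserves \eqref{eq:family}. A uniform $X_1$ thus maximizes all three, with
\[
A=\log2,\qquad F=h_2(\tau),\qquad G=\log2+\tfrac12\bigl(h_2(a)+h_2(b)\bigr).
\]
Now apply Corollary~\ref{cor:geometric}.
\end{IEEEproof}

In \eqref{eq:HC} we have $B\le H(X_2)$ and $A-C\le H(X_1\mid Z)$. Hence $\mathcal R_{\rm A}$ allows only $R_1\le h_2(\tau)=c_1(\log2)$ at $R_2=\log2$, and two rounds leave $\mathcal R_{\rm A}$ for every $(a,b)$. For $(a,b)=(1/10,1/5)$, the optimal rates with one, two, and three rounds are approximately $0.4227$, $0.6165$, and $0.6659$ nats. Their limit is $\log2\approx0.6931$.

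\subsection{The binary family with noisy links}
Keep \eqref{eq:family}, and replace the forward and return links by independent binary symmetric channels with crossover probabilities $p,q<1/2$. For every distribution of $X_2$,
\[
P_{Z\mid X_1}(1\mid1)-P_{Z\mid X_1}(1\mid0)=1-a-b\ne0,
\]
so no rate is masked. Since $\Gamma_{12}=\log2-h_2(a)$, the strict chain \eqref{eq:chain} holds for every $p<1/2$ and $q<a$.

The first separation tolerates much more noise. For $(a,b)=(1/10,1/5)$, comparison with the output law ${\rm Bern}(0.15)$ gives
\[
\Gamma\le\max\{D_{\rm KL}(0.1\Vert0.15),\ D_{\rm KL}(0.2\Vert0.15)\}<0.011 .
\]
Pinsker's inequality gives $B_{\max}\ge2(1/2-q)^2$. By Corollary~\ref{cor:iff}, $\mathcal C_1\subsetneq\mathcal C_2$ for every $p<1/2$ and every $q\le0.42$.

\section{Conclusion}
\label{sec:conclusion}
Under (R1) or (R2), a second round helps whenever secrecy costs non-adaptive codes any rate, and a single-letter condition tells when this happens. Under the assumptions of Theorem~\ref{thm:hierarchy}(ii) or (iii), every later round helps as well. These conclusions do not require a formula for the capacity regions being compared. For noiseless cross-links, Theorem~\ref{thm:exact} supplies such a formula for each number of rounds. A criterion for noisy return links at rates $r\le\Gamma$ remains open.

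\appendices

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}
Let $\delta=\epsilon/7$. Give $L_1$ and $L_2$ the lengths $\lfloor n[A-\delta]^+/\log2\rfloor$ and $\lfloor n[B-\delta]^+/\log2\rfloor$ bits. For large $n$, their alphabets satisfy $|\mathcal L_1|\ge e^{n(A-2\delta)}$ and $|\mathcal L_2|\ge e^{n(B-2\delta)}$.

Draw $Q^n$ i.i.d. Given $Q^n$, draw all codewords of User~$i$ independently from $P_{V_i\mid Q}^{\otimes n}$, and transmit them through $P_{X_i\mid V_iQ}^{\otimes n}$. In this ensemble the transmitted symbols and outputs are i.i.d., and each user's input is conditionally independent of the other codebook given $Q^n$. The random-coding theorem makes both average error probabilities exponentially small.

Write $p$ for probabilities given the codebook, and $V_1^n,V_2^n$ for the transmitted codewords. Put
\[
q_0:=P_{Z\mid Q}^{\otimes n}(Z^n\mid Q^n),\qquad q_1:=P_{Z\mid V_1Q}^{\otimes n}(Z^n\mid V_1^n,Q^n).
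\]
Each of the following inequalities fails with exponentially small probability:
\begin{gather*}
p(Z^n)\ge e^{-n\delta}q_0,\qquad p(Z^n\mid L_1,L_2)\le e^{n(E+\delta)}q_0,\qquad q_1\le e^{n(C+\delta)}q_0,\\
\frac1{|\mathcal L_2|}\sum_{l\ne L_2}p(Z^n\mid L_1,l)\le e^{n\delta}q_1 .
\end{gather*}
For the first, sum $p(z^n)$ over the sequences that violate it. The second and third are Chernoff bounds. The fourth follows from Markov's inequality, since each summand has conditional mean $q_1$ given $(Q^n,L_1,L_2,V_1^n,V_2^n,Z^n)$.

When all four hold, Bayes' rule gives
\[
p(L_1,L_2\mid Z^n)\le e^{-n(A+B-E-6\delta)},\qquad
p(L_1\mid Z^n)\le e^{-n(A+B-E-6\delta)}+e^{-n(A-C-5\delta)}.
\]
Posterior probabilities are also at most one, so \eqref{eq:posterior} holds for large $n$. Select a codebook whose total failure probability is at most the ensemble average.

\section{Proof of Lemma~\ref{lem:wring}}
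\label{app:wring}
Let $v(x_1,x_2):=P_{Y_2\mid X_1X_2}(\cdot\mid x_1,x_2)$ denote a row of the forward link, and put $D_j:=v(X_{1,j},X_{2,j})$.

\textit{Step 1: The message almost determines the rows.}
By \eqref{eq:single}, the second line of \eqref{eq:wring}, and upper semicontinuity of $s$,
\[
I(X_1^n;Y_2^n\mid X_2^n,U)\le ns(r)+o(n).
\]
Subtract the first line of \eqref{eq:wring}. With $\Theta_j:=(M,U,X_2^n,Y_2^{j-1})$, we obtain
\[
\sum_jI(D_j;Y_{2,j}\mid\Theta_j)=I(X_1^n;Y_2^n\mid M,U,X_2^n)=o(n).
\]
For a random row $D$ and an output $Y$ drawn from it, $I(D;Y)=0$ only if $D$ is constant. By compactness, for every $\epsilon>0$ there is $\nu_\epsilon<\infty$ such that $H(D)\le\epsilon+\nu_\epsilon I(D;Y)$ for all laws of $D$. Hence $\sum_jH(D_j\mid\Theta_j)=o(n)$. Since $Y_2^{j-1}$ is generated from $D^{j-1}$ by independent noise,
\begin{equation}
H(D^n\mid M,U,X_2^n)=\sum_jH(D_j\mid D^{j-1},\Theta_j)=o(n).
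\label{eq:rows}
\end{equation}

\textit{Step 2: Resampling User~2's input.}
Fix $k\ge1$. Given $U$, draw $k$ copies $X_2^{(1)},\dots,X_2^{(k)}$ of the sequence $X_2^n$, independently of each other and of all other variables. Let $U'$ consist of $U$ and these copies, and put
\[
D'_j:=\bigl(v(X_{1,j},X_{2,j}^{(i)})\bigr)_{i=1}^k .
\]
Applying \eqref{eq:rows} to each copy gives $H(D'^n\mid M,U')=o(n)$. Consequently,
\[
I(D'^n;Z^n\mid U')\le I(M;Z^n\mid U)+H(D'^n\mid M,U')\le n\eta_n
\]
for some positive sequence $\eta_n\to0$.

\textit{Step 3: Wringing.}
Start with $\mathcal S=\emptyset$. While some $j$ satisfies $I(D'_j;Z_j\mid U',D'_{\mathcal S})>\sqrt{\eta_n}$, add it to $\mathcal S$. Each addition raises $I(D'_{\mathcal S};Z^n\mid U')$ by more than $\sqrt{\eta_n}$. The procedure therefore stops with $|\mathcal S|\le n\sqrt{\eta_n}$.

Define
\[
Q=(J,U',D'_{\mathcal S}),\qquad V_1=D'_J,\qquad X_1=X_{1,J},\qquad V_2=X_2=X_{2,J}.
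\]
Then $V_1$ is a function of $(X_1,Q)$. The inputs are independent given $Q$, because $X_2^n\perp(X_1^n,U')\mid U$. This law thus belongs to $\mathcal Q_1$, and the stopping rule gives $C\le\sqrt{\eta_n}$.

\textit{Step 4: The rates are preserved.}
Apply \eqref{eq:single} with $(U',D'_{\mathcal S})$ in place of $U$. The variable $D'_{\mathcal S}$ is a function of $(X_1^n,U')$, and $H(D'_{\mathcal S}\mid U')\le|\mathcal S|\log|\mathcal X_1|=o(n)$. Hence
\[
B\ge r-o(1),\qquad I(X_1;Y_2\mid X_2,Q)\ge s(r)-o(1).
\]
Also $A=I(X_1;Y_2\mid X_2,Q)-I(X_1;Y_2\mid V_1,X_2,Q)$.

Consider the event that $X_{2,J}$ equals one of the letters $X_{2,J}^{(i)}$. It is determined by $(X_2,Q)$. On this event $(V_1,X_2,Q)$ determines the row, so the subtracted term receives no contribution. The complementary event has probability at most $|\mathcal X_2|\max_{x\in[0,1]}x(1-x)^k\le|\mathcal X_2|/k$. Thus
\[
A\ge s(r)-o(1)-\frac{|\mathcal X_2|}{k}\log|\mathcal X_1|.
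\]
Let $n\to\infty$ and then $k\to\infty$. The set of triples $(A,B,C)$ over $\mathcal Q_1$ is compact, so some law satisfies \eqref{eq:masked}.

\section{Proof of the estimates \eqref{eq:perturb}}
\label{app:perturb}
Take non-adaptive codes achieving $(c_1(r),r)$. Let $\mathcal J$ contain each position independently with probability $\delta$. Form $\widetilde X_2^N$ by replacing the letters of $X_2^N$ in $\mathcal J$ with independent uniform letters. Use the protocol with $V_1=M_1$ and $V_2=\widetilde X_2^N$, and mark its outputs with tildes.

\textit{Step 1: The legitimate links.}
The replacement kernel is doubly stochastic, so
\[
I(V_2;\Sigma_1)=H(\widetilde X_2^N)\ge H(X_2^N)\ge Nr-o(N).
\]
For the forward link, discarding the outputs in $\mathcal J$ gives
\[
I(V_1;\Sigma_2)=I(M_1;\widetilde Y_2^N\mid\widetilde X_2^N,X_2^N,\mathcal J)\ge I(M_1;Y_2^N\mid X_2^N)-N\delta\log|\mathcal Y_2|.
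\]

\textit{Step 2: Leakage.}
Couple the outputs so that the pairs $(Z_j,\widetilde Z_j)$ are independent across $j$ given $(X_1^N,X_2^N)$. With $\Theta_j:=(\widetilde Z^{j-1},Z_{j+1}^N)$, telescoping gives
\[
I(M_1;\widetilde Z^N)-I(M_1;Z^N)=\sum_j\bigl[I(M_1;\widetilde Z_j\mid\Theta_j)-I(M_1;Z_j\mid\Theta_j)\bigr].
\]
Given any value of $\Theta_j$, or of $(\Theta_j,M_1)$, the laws of $Z_j$ and $\widetilde Z_j$ are within total variation distance $\delta$ and have all entries at least $w$. Differentiating along the segment between them shows that their entropies differ by at most $\delta\log(1/w)$. Each summand is therefore at most $2\delta\log(1/w)$. Together with Step~1, Fano's inequality, and secrecy, this gives the stated value of $R$.

\textit{Step 3: Uncertainty about User~2's input.}
The left-hand side of the third line of \eqref{eq:protocol} is
\[
H(\widetilde X_2^N\mid M_1,\widetilde Z^N)\ge H(\widetilde X_2^N\mid X_1^N,X_2^N,\widetilde Z^N)
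=\sum_j\bigl[H(\widetilde X_{2,j}\mid X_{2,j})-I(\widetilde X_{2,j};\widetilde Z_j\mid X_{1,j},X_{2,j})\bigr].
\]
Given $X_{2,j}$, each other letter has probability at most $\delta$, and together these letters have probability at least $\delta/2$. The entropy term is thus at least $(\delta/2)\log(1/\delta)$.

The information term is at most the average relative entropy of $P_{Z\mid X_1X_2}(\cdot\mid X_{1,j},\widetilde X_{2,j})$ with respect to $P_{Z\mid X_1X_2}(\cdot\mid X_{1,j},X_{2,j})$. That average is at most $\delta\log(1/w)$. This gives the stated value of $\kappa$.

\end{document}
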